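# Deterministic Component Analysis: Nonlinear Blind Separation without Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that deterministic signals can be separated blindly without independent sources, linear mixing or Gaussian noise. Each source is a band-limited periodic signal or a trajectory of an unknown nonlinear polynomial recurrence. The sources are mixed by an unknown polynomial map that has a polynomial left inverse, and are observed in i.i.d. additive noise of unknown distribution. For fixed degrees and orders, our algorithm separates the sources from one trajectory of length $T$ with error $O(1/\sqrt T)$. Its running time and the constant in its error bound are polynomial in the dimension and the conditioning parameters. Independence is replaced by the requirement that the states of the sources satisfy no polynomial identity of low degree. The sources may be nonstationary, may all obey the same nonlinear law, and may be nearly identical for 99% of the time.

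## 1. Introduction

In blind source separation one observes

$$x(t)=F(s(t))+\epsilon(t),\qquad t=1,2,\dots, \tag{1}$$

where $s=(s_1,\dots,s_d)$ is a vector of hidden signals, $F$ is an unknown mixing map and $\epsilon$ is noise. The task is to find, for each source, a function of the mixture that depends on that source alone and determines it.

Noisy independent component analysis (ICA) assumes independent sources, a linear $F$ and Gaussian noise. For i.i.d. samples, none of these assumptions can simply be dropped. Without independence, every change of coordinates is a solution. With arbitrary noise, signal and noise can trade places. With a general nonlinear $F$, independent components are far from unique (Hyvärinen and Pajunen, 1999).

For linear ICA, polynomial-time algorithms are known (Frieze et al., 1996; Arora et al., 2012; Goyal et al., 2014; Auddy and Yuan, 2023). Huang et al. (2015) obtained a $1/\sqrt T$ rate in the noisy model without parameter tuning. They also asked why separation succeeds on signals that are not random at all. Their answer treats the time average of the sources as a distribution, and their error bound contains its distance $D_4$ from a product distribution. This view ignores the order of the samples and keeps all three assumptions, at least approximately. Later work quantifies or weakens independence for linear mixtures (Schell, 2023; Ribot et al., 2025). Methods based on lagged covariances do use the order of the samples, but they require linear mixtures of uncorrelated sources with different autocorrelations (Belouchrani et al., 1997; Prasadan and Nadakuditi, 2019).

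Temporal structure also helps with nonlinear mixtures (Harmeling et al., 2003; Levin, 2009; Sprekeler et al., 2014). Hyvärinen and Morioka (2017) and Schell and Oberhauser (2021) prove identifiability and consistency for independent random processes, and Hälvä et al. (2021) allow noise of unknown distribution. Lyu and Fu (2022) give finite-sample bounds for the solution of a nonconvex learning problem. Ahuja et al. (2022) characterize the ambiguity left by latent mechanisms, and Ahuja et al. (2023) identify polynomial mixtures from interventions or support conditions. To our knowledge, none of this work gives a polynomial-time algorithm with a finite-sample guarantee for noisy nonlinear mixtures.

In this paper we give such an algorithm for deterministic sources. We use the fact that each source evolves on its own. Take an infinitesimal perturbation of the trajectory that respects the dynamics, and rescale its components by one constant per source. The result still respects the dynamics. Our central result is a converse: these rescalings are the *only* instantaneous linear operations with polynomial coefficients that have this property. Since the property is a linear constraint on the operation, nonlinear separation reduces to linear algebra. Nonlinearity of the recurrences plays the role that non-Gaussianity plays in ICA.

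Several ingredients have predecessors:

- Decomposing an object through its compatible endomorphisms is the idea behind the center of a form (Harrison, 1975). Related tensors characterize separable differential equations (Martínez et al., 1993).
- Dreesen et al. (2015) use Jacobians to decouple a *given* polynomial map by *linear* changes of variables.
- Learning the equations satisfied by data is the subject of Livni et al. (2013) and González-Sanz et al. (2025).
- Our treatment of the noise combines instrumental variables with an identity in the style of Kotlarski (1967), as in polynomial errors-in-variables regression (Hausman et al., 1991).
- Separating eigenvalues by a random combination follows Hsu and Kakade (2013) and Huang et al. (2015).

Section 2 defines the problem and Section 3 states the result. Section 4 removes the noise from the moments. Section 5 presents and analyzes the separation algorithm.

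### 1.1. Notation

We write $[T]=\{1,\dots,T\}$, $e_i$ for the $i$th coordinate vector, and $\mathrm i$ for the imaginary unit. For a polynomial or trigonometric polynomial $f$, possibly vector- or matrix-valued, $\|f\|$ is the Euclidean norm of its coefficients. The Jacobian of a map $f$ is $Jf$. The leading form of a polynomial, its homogeneous part of highest degree, is $\bar f$.

We fix integers $p\ge1$, $D\ge2$ and $K\ge1$. They bound the orders of the sources, their degrees, and the degree of the mixing map. Set

$$n=2K^2D^{2p},\qquad N=5n^2 .$$

## 2. The Separation Problem

We observe $x(t)\in\mathbb R^m$ from (1) for $t\in[T+2p]$. The sources are deterministic, with $|s_i(t)|\le C$. The parameters $C\ge1$ and $\lambda\in(0,1]$ below are not given to the algorithm.

**Assumption 2.1 (mixing and noise).** The map $F:\mathbb R^d\to\mathbb R^m$ is polynomial, and there is a polynomial map $G$ with $G\circ F=\mathrm{id}$. Both have degree at most $K$ and norm at most $C$. The vectors $\epsilon(t)$ are i.i.d. with mean zero, and $\mathbb E|\epsilon_a(t)|^{2N}\le C^{2N}$ for every $a\in[m]$.

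This covers nonsingular linear maps and compositions of a bounded number of polynomial additive coupling layers and invertible linear layers. It also covers almost every polynomial map of degree $K$ when $m\ge\binom{d+K}{K}$, since such a map has an affine left inverse. The coordinates of the noise may depend on each other arbitrarily.

**Assumption 2.2 (sources).** Each source has a state $z_i(t)$ and is of one of the following two types. In both cases the law of the source defines functions $s_i^{[l]}$ with $s_i(t+l)=s_i^{[l]}(z_i(t))$.

(i) *Nonlinear.* For some $1\le p_i\le p$, the state is $z_i(t)=(s_i(t),\dots,s_i(t+p_i-1))$, and
$$s_i(t+p_i)=\varphi_i(z_i(t)),$$
where $\varphi_i$ is a polynomial of degree at most $D$ and norm at most $C$. For $p_i\le l\le p$, the polynomial $s_i^{[l]}$ has larger degree than $s_i^{[l-1]}$, and its leading form has norm at least $\lambda$.

(ii) *Periodic.* The state is a phase $\theta_i(t)=\theta_i(0)+\omega_it$, and $s_i(t)=f_i(\theta_i(t))$. Here $f_i$ is a real trigonometric polynomial of degree $D_i\le D$ and norm at most $C$, and $p_i:=2D_i+1\le p$. The coefficient of $e^{\mathrm i\theta}$ in $f_i$ has modulus at least $\lambda$.

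When $p_i=p$, the degree condition in (i) only says that $\varphi_i$ is not affine. It holds for every $p$ for nonlinear polynomial maps of an interval and for Hénon maps. The types, laws, waveforms and frequencies are all unknown.

Write $z=(z_1,\dots,z_d)$. Its coordinates are the variables $S_{i,l}$, $0\le l<p_i$, of the nonlinear sources and the phases $\theta_i$ of the periodic ones. Let $\mathcal O$ be the span of the monomials $S^\alpha e^{\mathrm i\beta\cdot\theta}$, where such a monomial has degree $|\alpha|_1+|\beta|_1$. Let $\nu$ be the empirical distribution of $z(1),\dots,z(T)$. The next condition replaces independence.

**Assumption 2.3 (excitation).** Every real $f\in\mathcal O$ of degree at most $N$ satisfies $\mathbb E_\nu f^2\ge\lambda^2\|f\|^2$.

This is the persistent excitation condition of system identification. It holds for some $\lambda>0$ exactly when no nonzero $f$ of degree at most $N$ vanishes at all the visited states. Our last assumption is empty if there are no periodic sources.

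**Assumption 2.4 (non-resonance).** For every integer vector $\beta$ with $0<|\beta|_1\le 2N$, the number $\zeta=e^{\mathrm i\beta\cdot\omega}$ satisfies $|\zeta-1|\ge\lambda$. Moreover, for every nonlinear source $i$,

$$\Big\|\sum_{l<p_i}\zeta^l\partial_l\bar\varphi_i\Big\|\ge\lambda,\qquad \Big\|\zeta^{p_i}\bar\varphi_i-\sum_{l<p_i}\zeta^lS_{i,l}\,\partial_l\bar\varphi_i\Big\|\ge\lambda. \tag{2}$$

**Remark 2.5.** Both expressions in (2) are nonzero polynomials in $\zeta$. Thus Assumption 2.4 holds with some $\lambda>0$ for almost every $\omega$. Condition (2) is automatic if $\bar\varphi_i$ is a multiple of a power of one variable, as for interval and Hénon maps. For uniformly random frequencies, a union bound gives $|\zeta-1|\ge\delta(2d+1)^{-2N}$ for all these $\beta$, with probability at least $1-\delta$.

Excitation is much weaker than approximate independence. It suffices for the sources to look independent during a small, unknown part of the record.

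**Proposition 2.6.** *Let $\mu=\mu_1\otimes\dots\otimes\mu_d$ be a product distribution on states and let $0<\lambda_0\le1$. Suppose that $\mathbb E_{\mu_i}f^2\ge\lambda_0^2\|f\|^2$ for every real $f(z_i)$ of degree at most $N$. Suppose also that, over some set of $\rho T$ times, the average of each monomial of degree at most $2N$ is within $\xi$ of its $\mu$-mean. Let $M$ be the number of monomials of degree at most $N$. Then every real $f$ of degree at most $N$ satisfies*
$$\mathbb E_\nu f^2\ge\rho\,(\lambda_0^{2N}/M-M\xi)\,\|f\|^2 .$$

*Proof.* For each $\mu_i$, take a real orthonormal basis ordered by degree. The products of total degree at most $N$ form a $\mu$-orthonormal basis with $M$ elements. Each has at most $N$ nonconstant factors, so its coefficient norm is at most $\lambda_0^{-N}$. Hence $\|f\|^2\le M\lambda_0^{-2N}\mathbb E_\mu f^2$. The moment matrices of $\mu$ and of the selected times differ by at most $M\xi$ in operator norm. The remaining times contribute nonnegative terms. ∎

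**Example 2.7.** If all sources are periodic, Assumption 2.4 bounds the time average of each nonconstant monomial of degree at most $2N$ by $2/(\lambda T)$. Excitation follows once $T$ exceeds a polynomial in $d$ and $1/\lambda$.

**Example 2.8.** Let $s_i(t)=\cos(2\pi2^ta_i)$, so that every source obeys $s_i(t+1)=2s_i(t)^2-1$. Let $a_1,\dots,a_d$ share their first $\lfloor0.99T\rfloor$ binary digits, and choose the remaining digits by independent fair coins. The empirical correlation of any two sources is close to $0.99$, so $D_4$ stays bounded away from zero.

During the last 1% of the record, each nonconstant product $\prod_i\cos(2\pi k_i2^ta_i)$ has mean zero and is uncorrelated across times. Apply Chebyshev's inequality and Proposition 2.6, with each $\mu_i$ the arcsine law. With high probability, $1/\lambda$ is polynomial in $d$ once $T$ exceeds a polynomial in $d$.

## 3. Main Results

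For a failure probability $\delta\in(0,1)$, put $B=2+m+C+1/\lambda+1/\delta$. Note that $d\le m$. Running time counts arithmetic operations, square roots and Gaussian draws.

**Theorem 3.1.** *There are a constant $c=c(p,D,K)$ and an algorithm with the following properties. The algorithm receives only the observations and $d,p,D,K$, and runs in time $O(m^cT)$. Suppose that Assumptions 2.1–2.4 hold and that $T\ge B^c$. Then, with probability at least $1-\delta$ and after a permutation of the outputs:*

*(a) The algorithm returns vector-valued polynomials $h_1,\dots,h_d$ on $\mathbb R^m$ of degree at most $K$. There are polynomial curves $q_i$, and vectors $w_i$ with $\|w_i\|\le B^c$, such that for all $s\in[-C,C]^d$,*

$$\|h_i(F(s))-q_i(s_i)\|\le\frac{B^c}{\sqrt T},\qquad w_i^\top h_i(F(s))=w_i^\top q_i(s_i)=s_i .$$

*(b) If $m=d$, it also returns scalar polynomials $\hat g_i$. There are constants $a_i,b_i$ with $B^{-c}\le|a_i|\le B^c$ such that for all $s\in[-C,C]^d$,*

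$$|\hat g_i(F(s))-a_is_i-b_i|\le\frac{B^c}{\sqrt T}.$$

In (a), $\|q_i(\sigma)-q_i(\sigma')\|\ge B^{-c}|\sigma-\sigma'|$. Thus each output recovers one source up to a stably invertible reparametrization, the usual ambiguity of nonlinear separation.

For a square linear mixture $F(s)=As$, take $K=1$ and invert the matrix whose rows are $\nabla\hat g_i^\top$. By (b), this recovers the columns of $A$ up to scale with error $\mathrm{poly}(B)/\sqrt T$. There is no $D_4$ term and no condition on kurtosis. The rate in $T$ is optimal, because even with known sources, estimating $A$ is a linear regression with bounded design.

**Remark 3.2.** Nonlinearity and non-resonance both exclude real ambiguities.

- If two sources obey the same linear recurrence, so do all their linear combinations. They are the deterministic counterpart of two Gaussian sources.
- Let $s(t)=(\cos t,\cos\sqrt2t,\cos(\sqrt2+1)t)$. The polynomial involution $s\mapsto(s_1,s_2,2s_1s_2-s_3)$ produces another triple of sinusoids. So pairwise irrational ratios of periods, the condition in Example 2.5 of Huang et al. (2015), do not identify a nonlinear mixture.

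**Remark 3.3.** The exponent $c$ is large, and we make no claim of practical efficiency. The theorem does not contain that of Huang et al. (2015), whose sources need not obey any law. Small violations of the laws are treated in Remark 5.5.

## 4. Estimating Moments under Unknown Noise

From now on $\eta=T^{-1/2}$, and all degrees are bounded in terms of $p,D,K$. We use the following conventions.

- $a\lesssim b$ means $a\le B^{c'}b$ for some $c'=c'(p,D,K)$.
- An object is *moderate* if its norm is $\lesssim1$.
- $f\approx g$ means $\|f-g\|\lesssim\eta$.

Every chain of estimates below has length bounded in terms of $p,D,K$, so no exponent depends on $d$ or $m$. We take $\eta$ smaller than a sufficiently high power of $1/B$.

A window of observations is represented by variables $U_0,\dots,U_{2p}\in\mathbb R^m$, called *frames*. The noiseless frames are the functions $u_l(z)=F(s^{[l]}(z))$, which have degree at most $KD^{2p}$. For a polynomial $P$ in the frames, $P\circ u\in\mathcal O$ is obtained by substituting $u_l$ for $U_l$. We also define

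$$\hat{\mathbb E}P=\frac1T\sum_{t=1}^TP(x(t),\dots,x(t+2p)).$$

Algorithm 1 predicts the last frame from the preceding $p$ frames, using the first $p$ frames as instruments. The prediction residual then reveals the cumulants of the noise.

> **Algorithm 1** Denoising the moments
>
> **input** $x(1),\dots,x(T+2p)$.
> **output** A linear functional $\Lambda$ on polynomials of degree at most $4n^2$.
>
> 1. For each $a\in[m]$, let $Q_a$ minimize $\sum_g\big(\hat{\mathbb E}[(U_{2p,a}-Q)g]\big)^2+\eta^2\|Q\|^2$. Here $Q$ ranges over polynomials of degree at most $n$ in $U_p,\dots,U_{2p-1}$, and $g$ over monomials of degree at most $n^2$ in $U_0,\dots,U_{p-1}$.
> 2. Compute, up to degree $4n^2$, the formal power series in $v\in\mathbb R^m$
> $$R_a(v)=\frac{\hat{\mathbb E}[(U_{2p,a}-Q_a)e^{v\cdot U_{2p}}]}{\hat{\mathbb E}[e^{v\cdot U_{2p}}]},\qquad \Psi(v)=\int_0^1v\cdot R(\tau v)\,d\tau .$$
> 3. Return $\Lambda(P)=\hat{\mathbb E}\big[\prod_l\exp(-\Psi(\nabla_{U_l}))P\big]$.

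### 4.1. Analysis of the Moment Estimates

**Lemma 4.1.**

*(a) Differentiation, multiplication by a moderate function and substitution of a moderate map increase norms by a factor $\lesssim1$. Up to such factors, the norm of a polynomial equals its supremum on any box with moderate corners and side lengths $\gtrsim1$.*

*(b) If $f,g\in\mathcal O$ and $g$ depends on only one source, then $\|fg\|\gtrsim\|f\|\|g\|$.*

*(c) For a polynomial $e$ on $\mathbb R^d$ and $0\le l\le p$, we have $\|e(s^{[l]})\|\gtrsim\|e\|$.*

*(d) There is a moderate polynomial map $\Gamma(U_0,\dots,U_{p-1})$ of degree at most $K$ with $\Gamma\circ u=(S,\cos\theta,\sin\theta)$. Hence every real $f\in\mathcal O$ has a lift $f^\sharp(U_0,\dots,U_{p-1})$ with $f^\sharp\circ u=f$, $\deg f^\sharp\le K\deg f$ and $\|f^\sharp\|\lesssim\|f\|$.*

*Proof.* (a) The upper bounds hold because there are only polynomially many monomials. To bound a coefficient by the supremum, move a corner of the box to the origin and rescale. Set to zero all variables absent from the monomial in question, and use equivalence of norms in bounded dimension.

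(b) Group $f$ by monomials in the other sources. This reduces the claim to boundedly many variables. There it follows by compactness, since a product of nonzero functions in $\mathcal O$ is nonzero.

(c) By Assumption 2.2 and (a), each $s_i^{[l]}$ covers an interval of length $\gtrsim1$ as $z_i$ ranges over the unit cube or the circle. The states can be varied separately, so $s^{[l]}$ covers a box. Apply (a).

(d) We have $G(u_l)=s^{[l]}$, which recovers $S$. For a periodic source, let $\sum_{l<p_i}L_lw^l$ be the Lagrange polynomial that equals $1$ at $e^{\mathrm i\omega_i}$ and $0$ at the other points $e^{\mathrm ir\omega_i}$, $|r|\le D_i$. It is moderate by Assumption 2.4. The sum $\sum_lL_ls_i^{[l]}$ equals $e^{\mathrm i\theta_i}$ times the first Fourier coefficient of $f_i$, which has modulus at least $\lambda$. This defines $\Gamma$. Finally, write $f=\tilde f(S,\cos\theta,\sin\theta)$ with $\tilde f$ a polynomial of the same degree, by expanding each exponential, and put $f^\sharp=\tilde f\circ\Gamma$. ∎

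**Lemma 4.2.** *With probability at least $1-\delta/3$, every $P$ of degree at most $4n^2$ satisfies $|\Lambda(P)-\mathbb E_\nu[P\circ u]|\lesssim\eta\|P\|$.*

*Proof.* Let $\mathcal SP$ be the average of $P$ over the addition of independent noise to each frame. The operator $I-\mathcal S$ lowers degrees, so $\mathcal S^{-1}=\sum_{k\le N}(I-\mathcal S)^k$ on polynomials of degree at most $N$. Both $\mathcal S$ and $\mathcal S^{-1}$ are therefore moderate.

The expectation of $\hat{\mathbb E}P$ is $\bar{\mathbb E}P:=\mathbb E_\nu[(\mathcal SP)\circ u]$. Windows whose starting times differ by more than $2p$ are independent. Hence each empirical moment of degree at most $N$ has variance $\lesssim1/T$. Summing over monomials and applying Markov's inequality, with probability at least $1-\delta/3$,

$$|\hat{\mathbb E}P-\bar{\mathbb E}P|\lesssim\eta\|P\|\qquad\text{whenever }\deg P\le N. \tag{3}$$

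The rest of the proof is deterministic. Let $Q^*=\mathcal S^{-1}\big[u_{p,a}^\sharp(U_p,\dots,U_{2p-1})\big]$. It is moderate and has degree at most $n$. Since the laws are time-invariant, $(\mathcal SQ^*)\circ u=u_{2p,a}$.

For any admissible $Q$, put $r_Q=u_{2p,a}-(\mathcal SQ)\circ u$. An instrument $g$ involves different frames from $U_{2p,a}-Q$, so

$$\bar{\mathbb E}[(U_{2p,a}-Q)g]=\mathbb E_\nu\big[r_Q\cdot(\mathcal Sg)\circ u\big]. \tag{4}$$

By (3) and (4), the objective in Step 1 is $\lesssim\eta^2$ at $Q^*$. Consequently $Q_a$ is moderate, and for $Q=Q_a$ the quantity (4) is $\lesssim\eta\|g\|$. Take $g=\mathcal S^{-1}r_{Q_a}^\sharp$, which has degree at most $n^2$. Assumption 2.3 gives $\lambda^2\|r_{Q_a}\|^2\lesssim\eta\|r_{Q_a}\|$, so $r_{Q_a}\approx0$.

Now let $g$ be a monomial in $U_{2p}$ of degree at most $4n^2$. Then

$$\bar{\mathbb E}[(U_{2p,a}-Q_a)g]=\mathbb E_\nu\mathbb E_\epsilon[\epsilon_a\,g(u_{2p}+\epsilon)]+\mathbb E_\nu[r_{Q_a}\cdot(\mathcal Sg)\circ u],$$

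and the last term is $\approx0$. Define the truncated formal series $M(v)=\mathbb Ee^{v\cdot\epsilon}$ and $Y(v)=\mathbb E_\nu e^{v\cdot u_{2p}}$. By (3), the numerator of $R_a$ is $\approx Y\partial_aM$ and its denominator is $\approx YM$.

The denominator has constant term $1$. Truncated division and exponentiation are therefore polynomial operations of bounded degree on the coefficients. Thus $R_a\approx\partial_a\log M$, $\Psi\approx\log M$ and $e^{-\Psi}\approx1/M$. Since $\mathcal S=\prod_lM(\nabla_{U_l})$, the operator in Step 3 is $\approx\mathcal S^{-1}$. One more application of (3) proves the lemma. ∎

From now on we use only the frames $U=(U_0,\dots,U_p)$, and $u=(u_0,\dots,u_p)$. For a polynomial $P(U)$ of degree at most $3n$, define the computable vector

$$[P]=\big(\Lambda(PU^\alpha)\big)_{|\alpha|_1\le3n^2}.$$

It measures the size of $P$ on noiseless windows:

$$\|[P]\|\lesssim\|P\circ u\|+\eta\|P\|,\qquad \|P\circ u\|\lesssim\|[P]\|+\eta\|P\|. \tag{5}$$

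The first inequality is immediate from Lemma 4.2. For the second, note that $(P\circ u)^\sharp$ has degree at most $3n^2$. Combining the entries of $[P]$ with its coefficients gives

$$\lambda^2\|P\circ u\|^2\le\mathbb E_\nu(P\circ u)^2\lesssim(\|[P]\|+\eta\|P\|)\,\|P\circ u\|.$$

## 5. The Separation Algorithm

The algorithm solves a sequence of homogeneous linear systems with perturbed coefficients. These systems need not have a gap in their singular values, so we use a regularized substitute for the null space.

For a linear map $M$, let $\mathrm{Null}(M)$ be any basis of its *whole domain* that is orthonormal for the norm $(\|v\|^2+\eta^{-2}\|Mv\|^2)^{1/2}$. A Cholesky factorization computes one. Two properties follow from the definition:

- **(N1)** Every member $v$ satisfies $\|v\|\le1$ and $\|Mv\|\le\eta$.
- **(N2)** Every moderate $v$ with $Mv\approx0$ is a *moderate combination* of the members, that is, a linear combination with a moderate coefficient vector.

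A vector field on windows has the form $\xi=(\xi_0,\dots,\xi_p)$ with $\xi_l(U)\in\mathbb R^m$. An $m\times m$ matrix $E(y)$ of polynomials on $\mathbb R^m$ acts on it frame by frame:

$$(E\star\xi)_l=E(U_l)\,\xi_l .$$

Algorithm 2 first finds the equations of the noiseless windows, then the vector fields tangent to those windows, and then the matrices $E$ that preserve tangency. The eigenvectors of a random such $E$ reveal the sources.

> **Algorithm 2** Deterministic Component Analysis (DCA)
>
> **input** The functional $\Lambda$ from Algorithm 1.
> **output** Polynomial maps $h_1,\dots,h_d$.
>
> 1. Let $\mathcal P=\mathrm{Null}(P\mapsto[P])$, over polynomials of degree at most $n$.
> 2. Let $\mathcal X=\mathrm{Null}\big(\xi\mapsto([\nabla P^\top\xi])_{P\in\mathcal P}\big)$, over fields of degree at most $n$.
> 3. Let $\mathcal E=\mathrm{Null}\big(E\mapsto([\nabla P^\top(E\star\xi)])_{P\in\mathcal P,\,\xi\in\mathcal X}\big)$, over matrices of degree at most $n$.
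> 4. Let $E$ be a combination of the members of $\mathcal E$ with independent standard Gaussian coefficients.
> 5. For each $\gamma\in\eta\mathbb Z$ with $|\gamma|\le\eta^{-1/2}$, let
> $$\mathcal H(\gamma)=\mathrm{Null}\big(h\mapsto([\nabla h(U_0)^\top(E(U_0)-\gamma I)\xi_0])_{\xi\in\mathcal X}\big),$$
> over polynomials $h$ on $\mathbb R^m$ of degree at most $K$. The *score* of $\gamma$ is the largest value of $V(h)=\Lambda(h(U_0)^2)-\Lambda(h(U_0))^2$ over $h\in\mathcal H(\gamma)$.
> 6. Choose $\hat\gamma_1,\dots,\hat\gamma_d$ in turn. Each has the highest score among the grid points farther than $\sqrt\eta$ from all earlier choices.
> 7. Return the vectors $h_i$ whose entries are the members of $\mathcal H(\hat\gamma_i)$.

### 5.1. Rigidity of the Sources

We first work in source coordinates. The following lemma says that a polynomial function of a nonlinear source cannot obey a short linear recurrence.

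**Lemma 5.1.** *Let $k$ be a nonlinear source, let $1\le L\le p$, and let $e$ be a polynomial on $\mathbb R^d$. Let $b_0,\dots,b_L\in\mathcal O$ be moderate and independent of $z_k$. Assume that $b_L$ depends on at most one source and that $\|b_L\|\gtrsim1$. Put $R=\sum_{l\le L}b_l\,e(s^{[l]})$. If $\partial_aR\approx0$ for every coordinate $a$ of $z_k$, then $\partial_ke\approx0$.*

*Proof.* If $L<p_k$, grade functions by their degree in $S_{k,L}$. Otherwise, grade them by their total degree in $z_k$. In both cases $s_k^{[L]}$ has a degree $\Delta\ge1$ larger than that of every $s_k^{[l]}$ with $l<L$. Its top component $\psi$ has norm at least $\lambda$. By hypothesis, every component of $R$ of positive degree is $\approx0$.

Write $e=\sum_re_r\,s_k^r$, where $e_r$ does not involve $s_k$. We show by downward induction that $e_r\approx0$ for $r\ge1$. Deleting the terms with exponent above $r$ changes $R$ by $\lesssim\eta$. The component of degree $r\Delta$ in what remains is $b_L\,e_r(s^{[L]})\,\psi^r$. It is $\approx0$, so $e_r\approx0$ by Lemma 4.1(b,c). ∎

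**Theorem 5.2 (rigidity).** *Let $H$ be a $d\times d$ matrix of polynomials on $\mathbb R^d$ of degree less than $2Kn$. Suppose that for every state coordinate $a$ there is a vector $w$ over $\mathcal O$ such that*

$$H(s^{[l]})\,\partial_as^{[l]}\approx Js^{[l]}\,w,\qquad l=0,\dots,p. \tag{6}$$

*Then $H\approx\mathrm{diag}(H_{11}(0),\dots,H_{dd}(0))$.*

*Proof.* A periodic source also obeys a recurrence of order $p_i$. It is the linear recurrence with characteristic polynomial $\chi_i(v)=\prod_{|r|\le D_i}(v-e^{\mathrm ir\omega_i})$, and we denote its right side by $\varphi_i$. For a source of either type, define the linearized law on sequences $(v_l)$ by

$$\mathcal L_i(v_l)=v_{p_i}-\sum_{l<p_i}\partial_l\varphi_i\big(s_i^{[0]},\dots,s_i^{[p_i-1]}\big)\,v_l .$$

Its coefficients depend only on $z_i$. Differentiating the recurrence shows that $\mathcal L_i$ annihilates the $i$th component of the right side of (6). Thus, for every coordinate $a$ of $z_j$,

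$$\mathcal L_i\big(H_{ij}(s^{[l]})\,\partial_as_j^{[l]}\big)\approx0. \tag{7}$$

The Fourier modes of the functions expanded below have $\ell_1$-norm at most $2KnD$. Since $2KDp\le n$, every frequency combination that we use is covered by Assumption 2.4.

*Diagonal entries.* Let $e=H_{ii}$. We first show that

$$e(s^{[L]})\approx e(s^{[l]})\quad\text{for some }l<L\le p. \tag{8}$$

If $i$ is nonlinear, choose $l$ with $\|\partial_l\varphi_i\|\gtrsim1$ and take $a=S_{i,l}$. Then (7) reads $(e(s^{[p_i]})-e(s^{[l]}))\,\partial_l\varphi_i\approx0$, and Lemma 4.1(b) gives (8).

If $i$ is periodic, take $a=\theta_i$. By (6), $e(s^{[l]})f_i'(\theta_i+l\omega_i)\approx w_af_i'(\theta_i+l\omega_i)$ for $l=0,1$. Eliminating $w_a$ gives
$$(e(s^{[1]})-e(s^{[0]}))\,f_i'(\theta_i)f_i'(\theta_i+\omega_i)\approx0,$$
and Lemma 4.1(b) again gives (8).

Apply Lemma 5.1 to (8), separately for each nonlinear source. It shows that we may delete from $e$ all terms involving nonlinear sources. Now $e(s^{[0]})$ is a trigonometric polynomial. In the difference of the two sides of (8), its mode $\beta$ is multiplied by $\zeta^L-\zeta^l$, where $\zeta=e^{\mathrm i\beta\cdot\omega}$. For $\beta\ne0$ this factor has modulus at least $\lambda$. Hence $e(s^{[0]})$ is within $\lesssim\eta$ of a constant, and Lemma 4.1(c) gives $e\approx e(0)$.

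*Entries with $i\ne j$ and $j$ nonlinear.* Let $e$ be the antiderivative of $H_{ij}$ in $s_j$ that vanishes at $s_j=0$. The coefficients of $\mathcal L_i$ do not depend on $z_j$, so (7) becomes

$$\partial_a\,\mathcal L_i\big(e(s^{[l]})\big)\approx0\quad\text{for every coordinate }a\text{ of }z_j. \tag{9}$$

Lemma 5.1, with $k=j$, $L=p_i$ and $b_L=1$, gives $H_{ij}=\partial_je\approx0$.

*Entries with $i\ne j$ and $j$ periodic.* Apply Lemma 5.1 to (7) with $b_{p_i}=f_j'(\theta_j+p_i\omega_j)$. It shows that we may delete from $H_{ij}$ all terms involving a nonlinear source other than $i$. Define $e$ as before from what remains, so that (9) holds. Expand in the phases of the periodic sources other than $i$:

$$e(s^{[l]})=\sum_\beta c_\beta(s_i^{[l]})\,\zeta^l\,e^{\mathrm i\beta\cdot\theta},\qquad\zeta=e^{\mathrm i\beta\cdot\omega}.$$

Each $c_\beta$ is a univariate complex polynomial. By (9),

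$$\mathcal L_i\big(\zeta^l c_\beta(s_i^{[l]})\big)\approx0\quad\text{whenever }\beta_j\ne0. \tag{10}$$

We claim that (10) forces $c_\beta(s_i^{[0]})\approx0$.

If $i$ is periodic, (10) multiplies the $r$th Fourier coefficient of $c_\beta\circ f_i$ by $\chi_i(\zeta e^{\mathrm ir\omega_i})$. Since $\beta_j\ne0$, this factor has modulus at least $\lambda^{p_i}$, and the claim follows.

If $i$ is nonlinear, write $\Delta=\deg\varphi_i\ge2$ and $c_\beta(\sigma)=\sum_rb_r\sigma^r$. The left side of (10) equals

$$\sum_rb_r\Big(\zeta^{p_i}\varphi_i^{\,r}-\sum_{l<p_i}\zeta^lS_{i,l}^{\,r}\,\partial_l\varphi_i\Big).$$

For $r\ge2$ we have $r\Delta>r+\Delta-1$. The $r$th bracket then has degree $r\Delta$ and leading form $\zeta^{p_i}\bar\varphi_i^{\,r}$. For $r=1$ and $r=0$, the brackets have degrees $\Delta$ and $\Delta-1$, and their leading forms are, up to sign, the two expressions in (2). So the degrees increase strictly with $r$, and all leading forms have norm $\gtrsim1$. Downward induction on $r$ gives $b_r\approx0$ for every $r$, proving the claim.

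Finally,
$$H_{ij}(s^{[0]})f_j'(\theta_j)=\partial_{\theta_j}e(s^{[0]})=\sum_\beta\mathrm i\beta_j\,c_\beta(s_i^{[0]})\,e^{\mathrm i\beta\cdot\theta}\approx0 .$$
Lemma 4.1(b,c) gives $H_{ij}\approx0$. ∎

### 5.2. Analysis of DCA

We work on the event of Lemma 4.2. Call a field $\xi$ *nearly tangent* if $\xi\circ u\approx Ju\,w$ for some moderate vector $w$ over $\mathcal O$.

**Lemma 5.3.** *A moderate field $\xi$ of degree at most $2n$ is nearly tangent if and only if $[\nabla P^\top\xi]\approx0$ for all $P\in\mathcal P$.*

*Proof.* By (N1) and (5), every $P\in\mathcal P$ satisfies $P\circ u\approx0$. If $\xi$ is nearly tangent, then $(\nabla P^\top\xi)\circ u\approx J(P\circ u)\,w\approx0$. Now apply (5).

Conversely, suppose that $\xi$ passes these tests. By (5) and (N2), every moderate $P$ of degree at most $n$ with $P\circ u=0$ is a moderate combination of $\mathcal P$. Each such $P$ therefore satisfies $(\nabla P^\top\xi)\circ u\approx0$.

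Write $u=\tilde u(S,\cos\theta,\sin\theta)$ with $\tilde u$ polynomial, and put $v=(J\Gamma\,\xi)\circ u$. Taking for $P$ the coordinates of $U-\tilde u(\Gamma(U))$ gives $\xi\circ u\approx J\tilde u\,v$.

For a periodic source $i$, let $\Gamma',\Gamma''$ be the entries of $\Gamma$ that recover $\cos\theta_i,\sin\theta_i$, and let $v',v''$ be the corresponding entries of $v$. Taking $P=\Gamma'^2+\Gamma''^2-1$ gives $v'\cos\theta_i+v''\sin\theta_i\approx0$. Hence
$$(v',v'')\approx(-\sin\theta_i,\cos\theta_i)\,w_{\theta_i},\qquad w_{\theta_i}:=-v'\sin\theta_i+v''\cos\theta_i .$$
Let $w$ agree with $v$ on the coordinates $S$. The chain rule gives $\xi\circ u\approx Ju\,w$. ∎

By Lemma 5.3, every member of $\mathcal X$ is nearly tangent. For each state coordinate $a$, the field $\xi^a=(\partial_au)^\sharp$ is exactly tangent and has degree at most $n$. By (N2), it is a moderate combination of $\mathcal X$.

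**Lemma 5.4.** *With probability at least $1-2\delta/3$ over Step 4, the matrix $E$ is moderate, and there are moderate numbers $\gamma_1,\dots,\gamma_d$ such that, as polynomials in $s$,*

$$E(F(s))\,JF(s)\approx JF(s)\,\mathrm{diag}(\gamma_1,\dots,\gamma_d),\qquad\min_{i\ne j}|\gamma_i-\gamma_j|\gtrsim1. \tag{11}$$

*Proof.* For any matrix $E$ of degree at most $n$, put
$$H_E=(JG\circ F)(E\circ F)\,JF,\qquad\gamma_i(E)=(H_E)_{ii}(0).$$
The degree of $H_E$ is less than $2Kn$, and $\gamma_i$ is linear in $E$.

Consider $E^{(i)}(y)=\partial_iF(G(y))\,\nabla G_i(y)^\top$, which is moderate and has degree at most $n$. Since $(JG\circ F)JF=I$, we have $H_{E^{(i)}}=e_ie_i^\top$. Its action sends $Ju\,w$ to $Ju\,w^{(i)}$, where $w^{(i)}$ keeps only the coordinates of source $i$. Thus $E^{(i)}$ preserves nearly tangent fields. By Lemma 5.3 and (N2), it is a moderate combination of $\mathcal E$.

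For $j\ne i$ we have $\gamma_i(E^{(i)})-\gamma_j(E^{(i)})=1$. The Cauchy–Schwarz inequality therefore gives
$$\sum_{E'\in\mathcal E}(\gamma_i(E')-\gamma_j(E'))^2\gtrsim1 .$$
For the random $E$, this sum is the variance of the Gaussian variable $\gamma_i(E)-\gamma_j(E)$. A union bound gives the separation in (11) with probability at least $1-\delta/3$; recall that $B\ge1/\delta$. By Markov's inequality, the Gaussian coefficient vector is moderate with the same probability.

On these events, (N1) and linearity give $[\nabla P^\top(E\star\xi^a)]\approx0$ for all $P\in\mathcal P$ and all $a$. By Lemma 5.3, for each $a$ there is a $w$ such that

$$E(u_l)\,JF(s^{[l]})\,\partial_as^{[l]}\approx JF(s^{[l]})\,Js^{[l]}\,w,\qquad l=0,\dots,p. \tag{12}$$

Multiplying by $JG(u_l)$ gives (6) for $H_E$. Theorem 5.2 yields $H_E\approx\mathrm{diag}(\gamma_1,\dots,\gamma_d)$, where $\gamma_i=\gamma_i(E)$.

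Let $a(j)$ be the coordinate $S_{j,0}$ or $\theta_j$, according to the type of source $j$. For $a=a(j)$, (6) now gives $Js^{[0]}w\approx\gamma_j\partial_as^{[0]}$. Substituting in (12) at $l=0$,
$$(E(u_0)-\gamma_jI)\,\partial_jF(s^{[0]})\,\partial_as_j^{[0]}\approx0 .$$
The last factor is $1$ or $f_j'$. Lemma 4.1(b,c) gives the $j$th column of (11). ∎

*Proof of Theorem 3.1(a).* Let $h\in\mathcal H(\gamma)$. Since $\xi^{a(j)}$ is a moderate combination of $\mathcal X$, (N1), (5) and (11) give
$$\big\|(\gamma_j-\gamma)\,\partial_j(h\circ F)(s^{[0]})\,\partial_{a(j)}s_j^{[0]}\big\|\lesssim(1+|\gamma|)\,\eta .$$
By Lemma 4.1(b,c), and because $\gamma_j$ is moderate,

$$\|\partial_j(h\circ F)\|\lesssim\eta\Big(1+\frac1{|\gamma-\gamma_j|}\Big)\qquad\text{for all }j. \tag{13}$$

Next suppose that $|\gamma-\gamma_i|\lesssim\eta$. By (11),
$$\nabla G_i(F)^\top(E(F)-\gamma I)\,JF\approx(\gamma_i-\gamma)e_i^\top\approx0 .$$
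Every $\xi\in\mathcal X$ is nearly tangent, so $G_i$ passes the tests of Step 5 up to $\lesssim\eta$. By (N2),

$$G_i\text{ is a moderate combination of }\mathcal H(\gamma). \tag{14}$$

Assumptions 2.2 and 2.3 give $\mathrm{Var}_\nu(s_i^{[0]})\ge\lambda^4$. Lemma 4.2 gives $V(h)\approx\mathrm{Var}_\nu(h(u_0))$. By (14), there is therefore a $\sigma_0\gtrsim1$ such that the grid point nearest to each $\gamma_i$ has score at least $\sigma_0$.

Conversely, a score of at least $\sigma_0$ forces $\|\partial_j(h\circ F)\|\gtrsim1$ for some $h\in\mathcal H(\gamma)$ and some $j$. By (13), this implies $|\gamma-\gamma_j|\le\eta'$ for a fixed $\eta'$ with $\eta\le\eta'\lesssim\eta$.

For $T\ge B^c$, we have $2\eta'<\sqrt\eta$, and the $\gamma_i$ are more than $2\sqrt\eta$ apart. Suppose that Step 6 has made fewer than $d$ choices, lying within $\eta'$ of distinct $\gamma_i$. The grid point nearest to an unused $\gamma_i$ is still eligible. So the next choice has score at least $\sigma_0$ and lies within $\eta'$ of some $\gamma_j$. That $\gamma_j$ is unused, since the choice is farther than $\sqrt\eta$ from the earlier ones. After relabeling, $|\hat\gamma_i-\gamma_i|\le\eta'$ for all $i$.

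By (13) and the separation in (11), $\partial_j(h_i\circ F)\approx0$ for $j\ne i$. Thus $h_i(F(s))\approx q_i(s_i)$, where $q_i(\sigma)=h_i(F(\sigma e_i))$. By (14), there is a moderate $w_i$ with $w_i^\top h_i=G_i$. This gives the two exact identities in (a).

The total failure probability is at most $\delta$. Computing the empirical moments takes $\mathrm{poly}(m)\,T$ operations. All linear systems have size $\mathrm{poly}(m)$, and the grid has $O(T^{3/4})$ points. ∎

### 5.3. Square Mixtures

When $m=d$, two more linear systems remove the reparametrization $q_i$. For a polynomial field $X$ on $\mathbb R^d$, write $Xh=\nabla h^\top X$. The linear maps below take values in spaces of polynomials, with the coefficient norm.

> **Algorithm 3** Scalar outputs for $m=d$
>
> For each $i\in[d]$:
>
> 1. Let $\mathcal Y=\mathrm{Null}\big(X\mapsto(\mathrm{div}\,X,\ (E-\hat\gamma_iI)X)\big)$, over fields of degree at most $K^2$.
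> 2. Let $\mathcal G=\mathrm{Null}\big(h\mapsto(\nabla h^\top(E-\hat\gamma_iI),\ (X(X'h))_{X,X'\in\mathcal Y})\big)$, over polynomials of degree at most $K$.
> 3. Return the member $\hat g_i$ of $\mathcal G$ that maximizes $V$.

*Proof of Theorem 3.1(b).* We have $\det(JG\circ F)\det JF=1$, so $\det JF$ is a nonzero constant. The image of $F$ is open and $F\circ G$ is the identity on it, so $F\circ G=\mathrm{id}$. Thus the change of variables $y=F(s)$ changes norms by factors $\lesssim1$ in both directions. It also preserves divergence, because its Jacobian determinant is constant. We may therefore argue in the coordinates $s$, where $E\approx\mathrm{diag}(\gamma_1,\dots,\gamma_d)$ by (11).

By (N1) and the separation of the $\gamma_j$, each $X\in\mathcal Y$ is $\approx b(s)\,\partial_i$ for a moderate polynomial $b$ with $\partial_ib\approx0$. Consequently $X(X's_i)\approx0$ for all $X,X'\in\mathcal Y$. Also $\nabla G_i^\top(E-\hat\gamma_iI)\approx0$. By (N2), $G_i$ is a moderate combination of $\mathcal G$, and hence $V(\hat g_i)\gtrsim1$.

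The field $\partial_i$ equals $\partial_iF(G(y))$ in the coordinates $y$, so it has degree at most $K^2$. It has zero divergence and satisfies $(E-\hat\gamma_iI)\partial_i\approx0$. Thus it is a moderate combination of $\mathcal Y$. By (N1) and bilinearity, every $h\in\mathcal G$ satisfies $\partial_i^2(h\circ F)\approx0$.

The first constraint in Step 2 gives $\partial_j(h\circ F)\approx0$ for $j\ne i$. Therefore $\hat g_i\circ F\approx a_is_i+b_i$ with $a_i$ moderate. The lower bound on $V(\hat g_i)$ gives $|a_i|\gtrsim1$. ∎

**Remark 5.5 (inexact laws).** The proofs use the data only through (3) and Assumption 2.3. Suppose that the noiseless signal $y$ is moderate at all times, and that
$$\max_{0\le l\le2p}\|y(t+l)-u_l(z(t))\|\le\rho$$
for all but a fraction $\rho$ of the times $t$. This allows small perturbations of the dynamics or the mixing map, and occasional restarts. Then (3) holds with $\eta=T^{-1/2}+\rho$. If $\eta\le B^{-c}$ and the algorithms are run with this $\eta$, Theorem 3.1 holds with error $B^c(T^{-1/2}+\rho)$.

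## 6. Conclusions

Periodic signals and trajectories of nonlinear polynomial recurrences can be separated from polynomial mixtures, under noise of unknown distribution, in polynomial time and at the $1/\sqrt T$ rate. They need to be excited and non-resonant, but not independent or stationary. Determinism is used twice. It makes the signal predictable, which identifies the moments of the noise, and it makes the decomposition into sources rigid, which identifies the unmixing map. Two questions remain open: whether the exponents can be made practical, and whether a similar theorem holds when the dynamics contain random innovations of constant size.
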